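# Nearest neighbor Gaussian processes can explode

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest neighbor Gaussian process (NNGP) approximates a spatial process by an autoregression on nearby locations. It supplies the loss function of NN-GLS, the neural network method of Zhan and Datta, whose theory needs this autoregression to be stable. They prove stability when the working correlation is weak. We show that it can fail otherwise, even at the true parameters. On regular grids ordered row by row, the NNGP of a stationary Matérn process can have variances exponentially large in the side length. For smoothness $\nu\ge 1/2$ and a small positive nugget, we determine which neighbor sizes $m$ are stable on all separated designs: only $m=1$, and $m=2$ for the exponential covariance. For every other $m$, NN-GLS with the true parameters can be inconsistent while the ordinary least squares network is consistent. Ordering the locations at random removes the difficulty. The condition number is then at most $n^{C/\log\log n}$, which is sharp up to the constant, and NN-GLS is consistent for every neighbor size and all working parameters.

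*Keywords:* geostatistics, Vecchia approximation, neural networks, kriging, stability, consistency.

## 1 Introduction

*Nearest neighbor Gaussian processes* (Vecchia, 1988; Datta et al., 2016) are among the most widely used approximations in geostatistics. The locations are ordered, often along a coordinate, and each observation is kriged on its $m$ nearest predecessors. This gives a sparse precision matrix $Q$, which is used for likelihood evaluation, simulation and bootstrapping.

Zhan and Datta (2023), henceforth ZD, use $Q$ in a generalized least squares (GLS) loss to train a neural network, and call the method *NN-GLS*. Their theory rests on the *discrepancy matrix* $E$, which compares $Q$ with the true precision. Its eigenvalues must stay bounded away from zero and infinity. For Matérn covariances, ZD verify this when the working correlation between any two locations is below roughly $1/(2m+M\sqrt m)$, where $M$ bounds the number of neighbor sets containing a given location. This excludes the strongly correlated data for which GLS is intended.

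We ask whether such a restriction is needed when the NNGP is built from the *true* covariance. There are reasons to think that it is not. Every conditional density in the NNGP is then exact, and the Kullback–Leibler error decreases with $m$. On an equally spaced line the NNGP is a Yule–Walker autoregression, which is always stable.

Nevertheless, the NNGP can be an explosive autoregression. Its variances can grow exponentially on a regular grid (Theorem 1). With two exceptions, no neighbor size prevents explosion on irregular designs (Theorem 2). NN-GLS itself can then fail, and not only its proof (Theorem 3). The remedy lies in the ordering. Under a uniformly random ordering we find the worst-case size of the spectrum of $E$ (Theorem 4). We also prove consistency of NN-GLS with no condition on the working parameters, on $m$ or on $M$ (Theorem 5).

The closest earlier work is Proposition 2 of ZD, described above, and Datta (2022), who found numerically that NNGP variances depend on the ordering and are often too small. We know of no earlier proof that the NNGP of a Matérn process can be unstable. Section S1 discusses other related work.

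Section 2 recalls the NNGP and NN-GLS, Section 3 presents the results, and Section 4 discusses their scope. The proofs are in Section S2.

## 2 Preliminaries

### 2.1 Nearest neighbor Gaussian processes

For ordered locations $s_1,\dots,s_n\in\mathbb R^2$ with distances $d_{ij}$, the Matérn covariance matrix with parameters $\theta=(\sigma^2,\phi,\nu,\tau^2)$ is
$$\Sigma_{ij}=\sigma^2\rho(\phi d_{ij})+\tau^2 1\{i=j\},\qquad \rho(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu \mathcal K_\nu(r).$$
The case $\nu=1/2$ is the exponential covariance. Let $N(i)$ index the $\min(m,i-1)$ nearest predecessors of $s_i$, with ties going to later predecessors. The NNGP has precision and covariance
$$Q=(I-B)^\top F^{-1}(I-B),\qquad \tilde\Sigma=Q^{-1}.$$
Row $i$ of $B$ holds the kriging weights $\Sigma_{i,N(i)}\Sigma_{N(i),N(i)}^{-1}$ and is zero elsewhere. The diagonal matrix $F$ holds the kriging variances.

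### 2.2 Neural networks with GLS loss

Given responses $Y_i$, covariates $X_i$ and a class $\mathcal F_n$ of networks, the NN-GLS estimate $\hat f_n$ is any measurable minimizer of
$$(Y-f)^\top Q(Y-f),\qquad f\in\mathcal F_n .$$
We identify $f$ with the vector $(f(X_i))_{i\le n}$ and write $\|f\|_n^2=n^{-1}\sum_i f(X_i)^2$. Taking $m=0$ gives ordinary least squares (OLS). If $\Sigma_0$ is the true covariance, the discrepancy matrix is $E=\Sigma_0^{1/2}Q\Sigma_0^{1/2}$.

## 3 Theory

### 3.1 Notations and assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between lines. We adopt the setting of ZD.

**Assumption 1 (Data generation).** The locations are *separated*: $d_{ij}\ge h>0$ for $i\ne j$. The responses are $Y_i=f_0(X_i)+\epsilon_i$, with $f_0$ continuous and the $X_i$ fixed in a compact subset of $\mathbb R^d$. The errors are $\epsilon\sim N(0,\Sigma_0)$, where $\Sigma_0$ is Matérn with parameters $\theta_0$.

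**Assumption 2 (Function class).** With $\varsigma$ the logistic sigmoid, $\mathcal F_n$ consists of the functions $\beta_0+\sum_{j\le r_n}\beta_j\varsigma(\gamma_j^\top x+\gamma_{0j})$ with $\sum_{j\ge0}|\beta_j|\le V_n$ and $\|\gamma_j\|_1+|\gamma_{0j}|\le M_n$. Here $r_n,V_n,M_n\to\infty$ and $r_nV_n^2\log(r_nV_n)=o(n)$.

On separated designs, the eigenvalues of a Matérn matrix lie in an interval $[\Psi_{low},\Psi_{high}]\subset(0,\infty)$ depending only on $h$ and the parameters (Wendland, 2004, Theorem 12.3; ZD, Lemmas S3 and S4). The $F_{ii}$ lie in the same interval.

**Proposition 1 (Decay of kriging weights).** *There are $K,\alpha>0$, depending only on $(h,\theta)$, such that $|B_{ij}|\le Ke^{-\alpha d_{ij}}$ for every separated design, every ordering and every $m$. In particular $\|Q\|\le C$.*

Thus $\lambda_{\max}(E)$ is always bounded, while
$$\lambda_{\min}(E)\asymp \|\tilde\Sigma\|^{-1}\asymp\|(I-B)^{-1}\|^{-2}.\tag{1}$$
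We call the NNGP *stable* if $\|\tilde\Sigma\|$ is bounded in $n$. This is equivalent to the spectral condition of ZD (their Assumption 3).

### 3.2 Explosion on regular grids

**Theorem 1 (Regular grids).** *Order the grid $\{h(j,ak):0\le j,k<N\}$ row by row, so that $n=N^2$. Suppose that either*

*(a) $1<\nu<2$, $m\ge3$, and $a\in[m-1,m)$ lies outside a finite set depending on $(\nu,m)$, which is empty for $\nu=3/2$; or*

*(b) $2<\nu<3$, $m=6$ and $a=1$.*

*If $\phi h$ is small enough, and $\tau^2/\sigma^2\ge0$ is small enough given $\phi h$, then $\max_i\tilde\Sigma_{ii}\ge e^{c\sqrt n}$ for all large $N$.*

The process being approximated has constant variance $\sigma^2+\tau^2$. Part (a) describes data on parallel transects and includes $m=20$, the value used by ZD. Part (b) covers the Matérn-$5/2$ process on the square grid.

The mechanism is resonance. Kriging a smooth process extrapolates almost linearly along a row. The weights on earlier rows add a small restoring force, so each row behaves like a lightly damped oscillator. It is driven by the preceding row, which oscillates at the same frequency, and the amplitude is multiplied from row to row.

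### 3.3 Stable neighbor sizes

**Theorem 2 (Classification).** *Let $\nu\ge1/2$. There is $c_\nu>0$ such that the following hold.*

*(a) Suppose that $m\ge3$, or that $m=2$ and $\nu>1/2$. For all $\sigma^2,\phi>0$ and $0<\tau^2\le c_\nu m\sigma^2$, there is a separated sequence $s_1,s_2,\dots$ with increasing first coordinates such that $\max_{i\le n}\tilde\Sigma_{ii}\ge e^{cn}$ for all large $n$.*

*(b) Suppose that $m=1$, or that $m=2$ and $\nu=1/2$, or that $\tau^2\ge m\sigma^2$. Then the NNGP is stable for every separated design and every ordering. The same holds when $m$ exceeds a threshold depending on $(h,\theta)$.*

The two parts match in $m$, and they match in the nugget up to a constant factor. A nugget protects against all designs only if it grows in proportion to $m$. In particular, every exponential covariance with a positive nugget has explosive designs for all large $m$. These designs are periodic and satisfy every hypothesis of Proposition 2 of ZD except the bound on $\phi$.

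On a fixed design from part (a), the NNGP is stable with one neighbor, explosive with $m$ neighbors, and stable again with sufficiently many. The Kullback–Leibler error decreases throughout (Guinness, 2018; ZD, Proposition S2). Its monotonicity therefore does not carry over to the spectrum of $E$.

### 3.4 Inconsistency of NN-GLS

**Theorem 3 (Inconsistency at the true parameters).** *Let $m$ and $\theta=\theta_0$ be as in Theorem 2(a). There are a separated sequence of locations with increasing first coordinates and a bounded sequence of scalar covariates with the following property. For every $f_0$ and $\mathcal F_n$ as in Assumptions 1 and 2,*
$$\limsup_{n\to\infty}P\big(\|\hat f_n-f_0\|_n\le\delta\big)\le C\delta\qquad\text{for all }\delta>0 .$$

On the same data, the networks fitted by OLS, by exact GLS, or with $m=1$ are all consistent, by Theorem 2 of ZD and Theorem 2(b) above. In this example the autoregression has a unit root, and the loss learns one direction of the mean from the first $2m$ observations alone.

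The unit root requires tuning the scale of the design. Linear regression fails without such tuning. On the designs of Theorem 2(a) there is a bounded covariate, depending on $n$, for which the linear GLS fit has exponentially large error in $\|\cdot\|_n$ (Section S2.4). The OLS error is $O_p(n^{-1/2})$.

### 3.5 Random ordering

Now order the locations uniformly at random, independently of the errors. The working parameters $\theta$ are arbitrary and fixed, and $m$ may depend on $n$.

**Theorem 4 (Spectrum under random ordering).** *Under Assumption 1, with probability tending to one,*
$$\lambda_{\min}(E)\ge n^{-C/\log\log n},$$
*where $C$ depends only on $(h,\theta,\theta_0)$. For the $m$, $\theta$ and locations of Theorem 2(a), we also have $\lambda_{\min}(E)\le n^{-c/\log\log n}$ with probability tending to one.*

So random ordering does not restore the spectral condition of ZD. It does, however, make any given direction very unlikely to be badly conditioned, and this suffices for estimation.

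**Theorem 5 (Consistency and error rate).** *Under Assumptions 1 and 2 and random ordering, $\|\hat f_n-f_0\|_n\to0$ in probability. Moreover, with $\Delta_n=\min_{g\in\mathcal F_n}\|g-f_0\|_n$,*
$$\|\hat f_n-f_0\|_n=O_p\Big(n^{C/\log\log n}\big(\Delta_n+\sqrt{r_n\log n/n}\big)\Big).$$

This is the rate in Theorem 3 of ZD up to a factor $n^{o(1)}$. It requires neither weak correlation nor a bound on the number of neighbor sets containing a location.

## 4 Discussion

Exact conditional distributions do not guarantee that an NNGP resembles its parent process, even in its marginal variances. This matters beyond NN-GLS, because NNGP simulation and the spatial bootstrap of ZD both multiply by $(I-B)^{-1}$. A random permutation of the locations costs almost nothing and excludes exponential growth with high probability.

The results have limits. Theorem 1 needs strong correlation and a small nugget, and we have not quantified the thresholds. The designs of Theorems 2(a) and 3 are clustered and specially constructed. We have run no numerical experiments and make no claim about how often explosion occurs in applications. Like ZD, we study the global minimizer with fixed covariance parameters. We leave open the classification for $\nu<1/2$, and the stability of maximin ordering with a fixed $m$.

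## References

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.

Datta, A. (2022). Nearest-neighbor sparse Cholesky matrices in spatial statistics. *WIREs Comput. Stat.* 14. arXiv:2102.13299.

Datta, A., Banerjee, S., Finley, A. O. and Gelfand, A. E. (2016). Hierarchical nearest-neighbor Gaussian process models for large geostatistical datasets. *JASA* 111.

Emery, X. and Peláez, M. (2011). Assessing the accuracy of sequential Gaussian simulation and cosimulation. *Comput. Geosci.* 15.

Genin, Y. and Kamp, Y. (1975). Counterexample in the least-squares inverse stabilisation of 2D recursive filters. *Electron. Lett.* 11.

Gonçalves, F. B., Prates, M. O. and Roberts, G. O. (2026). Bridging theory and practice in efficient Gaussian process-based statistical modeling for large datasets. arXiv:2603.18324.

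Guinness, J. (2018). Permutation and grouping methods for sharpening Gaussian process approximations. *Technometrics* 60.

Hornik, K., Stinchcombe, M. and White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks* 2.

Kang, M., Schäfer, F., Guinness, J. and Katzfuss, M. (2024). Asymptotic properties of Vecchia approximation for Gaussian processes. arXiv:2401.15813.

Marzetta, T. L. (1978). *A linear prediction approach to two-dimensional spectral factorization and spectral estimation.* PhD thesis, MIT.

McLennan, J. A. (2002). The effect of the simulation path in sequential Gaussian simulation. CCG Annual Report 4, University of Alberta.

Nguyen, H. N. and Onak, K. (2008). Constant-time approximation algorithms via local improvements. *FOCS*.

Schäfer, F., Katzfuss, M. and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* 43.

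Song, G., Riddle, J., Fasshauer, G. E. and Hickernell, F. J. (2012). Multivariate interpolation with increasingly flat radial basis functions of finite smoothness. *Adv. Comput. Math.* 36.

Szabó, B. and Zhu, Y. (2024). Vecchia Gaussian processes. arXiv:2410.10649.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *JRSS B* 50.

Wendland, H. (2004). *Scattered Data Approximation.* Cambridge University Press.

Zhan, W. and Datta, A. (2023). Neural networks for geospatial data. arXiv:2304.09157.

Zhu, Y., Peruzzi, M., Li, C. and Dunson, D. B. (2024). Radial neighbours for provably accurate scalable approximations of Gaussian processes. *Biometrika* 111.

# Supplementary materials

## S1 Brief review of related theory

Accuracy guarantees for Vecchia approximations typically let the conditioning sets grow with $n$ and use special orderings (Schäfer et al., 2021; Kang et al., 2024; Zhu et al., 2024). The last assertion of Theorem 2(b) is in the same spirit. Szabó and Zhu (2024) use specially chosen conditioning sets of fixed size and relate kriging to polynomial interpolation. Gonçalves et al. (2026) study a different pathology, the irregularity of NNGP paths away from a fixed reference set.

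In signal processing it has long been known that two-dimensional least squares prediction filters can be unstable for some spectra (Genin and Kamp, 1975; Marzetta, 1978). Theorem 1 shows that this happens for the isotropic Matérn model with nearest neighbor supports. In sequential simulation, the effect of the visiting order has been studied numerically, and random paths are customary (McLennan, 2002; Emery and Peláez, 2011). Guinness (2018) found empirical advantages of random ordering for Vecchia likelihoods.

Three devices below are borrowed. The exponential conjugation in Section S2.1 is due to Combes and Thomas (1973). Lemma S2 is a form of the known flat limit of finitely smooth kernels (Song et al., 2012). Counting monotone paths under a random order, as in Section S2.5, is standard for local algorithms (Nguyen and Onak, 2008).

## S2 Proofs

Separation gives $\sup_i\sum_je^{-cd_{ij}}\le C$ for each $c>0$. By the Schur test, a matrix with entries $O(e^{-cd_{ij}})$ therefore has bounded norm. We also use the Cauchy–Schwarz bound
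$$\tilde\Sigma_{ii}\ge\frac{|u_i|^2}{u^*Qu}\ge\frac{\Psi_{low}|u_i|^2}{\|(I-B)u\|^2},\qquad 0\ne u\in\mathbb C^n.\tag{S1}$$
Throughout, $W$ is a centered Gaussian process with covariance $\rho(|x-y|)$.

### S2.1 Proof of Proposition 1

Fix $i$, and put $S=\Sigma_{N(i),N(i)}$ and $D=\mathrm{diag}(e^{\alpha d_{ij}})_{j\in N(i)}$. The $(j,l)$ entry of $DSD^{-1}-S$ has modulus at most $\sigma^2\rho(\phi d_{jl})(e^{\alpha d_{jl}}-1)$. For $\alpha\le\phi/2$ this is at most $C\alpha e^{-\phi d_{jl}/4}$. Hence $\|DSD^{-1}-S\|\le\Psi_{low}/2$ for a small $\alpha$ depending only on $(h,\theta)$. Then
$$\|DB_{i,N(i)}^\top\|=\|(DSD^{-1})^{-1}D\Sigma_{N(i),i}\|\le 2\Psi_{low}^{-1}\|D\Sigma_{N(i),i}\|\le K .$$
This gives the decay bound, and so $\|B\|$ and $\|Q\|$ are bounded. ∎

### S2.2 Proof of explosion on grids

Outside the first two rows and a bounded margin at the sides, all grid points have the same pattern of neighbors. Encode their common row of $I-B$ as $A(z,w)=\sum_{k=0}^2A_k(z)w^k$, where $z^jw^k$ marks the point $j$ columns to the left and $k$ rows below.

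**Lemma S1.** *If $A(z_0,w_0)=0$ with $|z_0|=1$, $|w_0|<1$ and $A_0(z_0)\neq0$, then $\max_i\tilde\Sigma_{ii}\ge e^{cN}$ for large $N$.*

*Proof.* Note that $w_0\ne0$. Expand $1/A=\sum_kG_k(z)w^k$. By induction, $A_0^{k+1}G_k$ is a Laurent polynomial with exponents $O(k)$. Take $p(z)=((1+z/z_0)/2)^l$, with $l$ so large that
$$\max_{|z|=1}|pA_0|\le|A_0(z_0)|\,|w_0|^{-1/2}.$$

For $0\le k\le L$, let row $k$ of $u$ hold the coefficients of $u_k(z)=p^LA_0^{L+1}G_k$, with exponent zero in the middle column. For $L=\lfloor cN\rfloor$ and small $c$, these supports stay at least $N/4$ columns from the sides. On later rows define $u$ by $u_i=(Bu)_i$.

Since $A_0u_k+A_1u_{k-1}+A_2u_{k-2}=0$ for $2\le k\le L$, the vector $(I-B)u$ vanishes outside rows $0$ and $1$. These rows are $u_0=(pA_0)^L$ and $u_1=-pA_1(pA_0)^{L-1}$. Parseval's identity gives
$$\|(I-B)u\|^2\le C|A_0(z_0)|^{2L}|w_0|^{-L}.$$

On the other hand,
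$$A\sum_{k\le L}G_kw^k=1+w^{L+1}(A_1G_L+A_2G_{L-1}+wA_2G_L).$$
Evaluating at $(z_0,w_0)$ shows that $|G_k(z_0)|\ge c|w_0|^{-L}$ for $k=L$ or $k=L-1$. As $u_k$ has $O(L)$ coefficients, one of them has modulus at least $cL^{-1}|A_0(z_0)|^L|w_0|^{-L}$. Now (S1) gives $\max_i\tilde\Sigma_{ii}\ge cL^{-2}|w_0|^{-L}$. ∎

By Rouché's theorem, the hypothesis of Lemma S1 survives small changes in the coefficients of $A$. It therefore suffices to verify it when $\tau^2=0$ and $t=\phi h$ is small.

We use the standard expansions
$$\rho(r)=\begin{cases}1-\kappa_1r^2+\kappa r^{2\nu}+O(r^4),&1<\nu<2,\\ 1-\kappa_1r^2+\kappa_2r^4-\kappa r^{2\nu}+O(r^6),&2<\nu<3,\end{cases}\tag{S2}$$
where $\kappa>0$, $\kappa_1=1/(4(\nu-1))$ and $\kappa_2=1/(32(\nu-1)(\nu-2))$.

Let $x_0=0$, and let $x_1,\dots,x_m$ be the offsets of the neighbors divided by $h$. The coefficients $v=(v_0,\dots,v_m)$ of $A$ satisfy $v_0=1$ and
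$$\sum_jv_j\rho(t|x-x_j|)=0,\qquad x\in\{x_1,\dots,x_m\}.\tag{S3}$$
Put $k=\lceil\nu\rceil$. Call $e$ a *contrast* if $\sum_je_jq(x_j)=0$ for all polynomials $q$ of degree less than $k$. The form $\langle e,e'\rangle=(-1)^k\sum_{i,j}e_ie'_j|x_i-x_j|^{2\nu}$ is positive definite on contrasts (Wendland, 2004, Chapter 8).

**Lemma S2.** *Suppose that no nonzero polynomial of degree less than $k$ vanishes at $x_1,\dots,x_m$. As $t\to0$, $v$ converges to the contrast $v^0$ that minimizes $\langle v^0,v^0\rangle$ subject to $v^0_0=1$. The function $g(x)=\sum_jv^0_j|x-x_j|^{2\nu}$ agrees at $x_1,\dots,x_m$ with a polynomial $\ell$ of degree less than $k$.*

*Proof.* The last claim is the Lagrange condition for $v^0$.

Write $W_t(e)=\sum_je_jW(tx_j)$. The space $\{e:e_0=0\}$ has a basis made of contrasts together with vectors $e^\gamma$ dual to the monomials $x^\gamma/\gamma!$, $|\gamma|<k$. The variables $t^{-|\gamma|}W_t(e^\gamma)$ converge in mean square to the linearly independent variables $\partial^\gamma W(0)$.

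For contrasts, (S2) shows that the variables $t^{-\nu}W_t(e)$ have limiting covariance $\kappa\langle\cdot,\cdot\rangle$. They converge weakly to zero in $L^2$, because their covariance with each $W(x)$ is $O(t^{k-\nu})$. Hence they are asymptotically uncorrelated with the first group.

Regress $t^{-\nu}W_t(v^0)$ on this normalized basis. The Gram matrix has a nonsingular limit. The covariances with the response tend to zero, by the preceding paragraph and the minimality of $v^0$. So the regression coefficients tend to zero. Undoing the normalization multiplies them by $1$ or by $t^{\nu-|\gamma|}$, and therefore $v\to v^0$. ∎

Write $\mu_0=\sum_jv_j$, $\mu_1=\sum_jv_jx_j$ and $\mu_2=\sum_jv_jx_jx_j^\top$. Since $v$ is bounded, (S3) gives $\mu_0=O(t^2)$.

*Proof of Theorem 1(a).* The neighbors are $x_j=(-j,0)$ for $1\le j<m$, and $x_m=(0,-a)$. A contrast vanishes at $x_m$, so
$$\sum_jv_j^0z^j=(1-z)^2\psi(z),\qquad \psi(z)=\sum_{j=0}^{m-3}\psi_jz^j .$$
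Here $\psi$ minimizes a positive definite Toeplitz form subject to $\psi_0=1$. Such a Yule–Walker polynomial has no zero in the closed unit disc, so $\psi(1)>0$.

Neither $\psi$ nor $\ell(0)=2g(x_1)-g(x_2)$ depends on $a$. Put
$$D(a)=g(x_m)-\ell(0)=\sum_{j<m}v_j^0(j^2+a^2)^\nu-\ell(0).$$
This function is real analytic for $a>0$, and $D(a)\sim2\nu\psi(1)a^{2\nu-2}$ as $a\to\infty$. It thus has finitely many zeros in $[m-1,m]$. These form the exceptional set, and we assume $D(a)\ne0$.

By (S2) and (S3),
$$\mu_0-\kappa_1t^2\,\mathrm{tr}\,\mu_2+2\kappa_1t^2x^\top\mu_1=-\kappa t^{2\nu}(\ell(x)+o(1))$$
at the neighbors, and hence coefficient by coefficient. Thus $\mu_0\sim2\kappa_1\psi(1)t^2$ and $\mu_1=O(t^{2\nu-2})$. Let $b=-v_m$. The second coordinates of $\mu_1$ and $\nabla\ell$ are $ab$ and $-D(a)/a$, so
$$b\sim\frac{\kappa D(a)}{2\kappa_1a^2}\,t^{2\nu-2}.$$
In particular $0<\mu_0=o(|b|)$.

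We have $A=A_0(z)-bw$, with $A_0(1)=b+\mu_0$, $A_0'(1)=O(|b|)$ and $A_0''(1)\to2\psi(1)$. Set $w_0=A_0(z_0)/b$.

- If $b<0$, take $z_0=1$. Then $w_0=1+\mu_0/b\in(0,1)$.
- If $b>0$, take $z_0=e^{\mathrm i\vartheta}$ with $\vartheta^2=b/(2\psi(1))$. Taylor's formula gives $w_0\to1/2$.

In both cases Lemma S1 applies for small $t$.

It remains to show that $D(a)>0$ when $\nu=3/2$. The central second difference $\delta^2$ of $|x|^3$ at an integer $j$ is $6|j|+2\cdot1\{j=0\}$. The equations for $\psi$ become $\psi_{j-1}+4\psi_j+\psi_{j+1}=0$ for $1\le j\le m-3$, with $\psi_{m-2}=0$. So the $\psi_j$ alternate in sign and decrease in modulus. With $R(x)=(x^2+a^2)^{3/2}-x^3$, the same formula gives
$$D(a)=\sum_j\psi_j\big[\delta^2R(j+1)+8\cdot1\{j=0\}+2\cdot1\{j=1\}\big].$$
On $[0,\infty)$ we have $R'''=3x(2x^2+3a^2)(x^2+a^2)^{-3/2}-6<0$, and $R''\to0$ at infinity. The brackets are therefore positive and decreasing, and the alternating sum is positive. ∎

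*Proof of Theorem 1(b).* The neighbors are $(-1,0)$, $(-2,0)$, $(0,-1)$, $(\pm1,-1)$ and $(0,-2)$. A quadratic vanishing at these points is $(y+1)$ times an affine function vanishing at three noncollinear points, so it is zero. Hence there is only one contrast with $v_0^0=1$, and its symbol is $(1-z)^2(1-w/z)$.

The second derivatives of the quadratic $\ell$ are differences of values of $g$:
$$\begin{aligned}\ell_{11}&=g(1,-1)-2g(0,-1)+g(-1,-1)\\&=4+7\cdot2^\nu-2\cdot4^\nu-4\cdot5^\nu+10^\nu,\\ \ell_{22}-\ell_{11}&=2g(-1,0)-g(-2,0)-2g(0,-1)+g(0,-2)\\&=8+7\cdot2^\nu-8\cdot5^\nu+8^\nu+10^\nu .\end{aligned}$$
Each exponential sum has two sign changes in its coefficients, so by Descartes' rule it has at most two real zeros. Both vanish at $\nu=1$ and $\nu=2$. Both are therefore positive for $\nu>2$.

From (S2) and (S3) we first get $\mu_0=\kappa_1t^2\,\mathrm{tr}\,\mu_2+O(t^4)$ and $\mu_1=O(t^2)$. The terms of degree three and four in $x$ in $t^4\sum_jv_j|x-x_j|^4$ are then $O(t^6)$. Comparing the quadratic coefficients in (S3) gives, with $\varepsilon=t^{2\nu-4}$,
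$$4\kappa_2\mu_2+(2\kappa_2-\kappa_1^2)(\mathrm{tr}\,\mu_2)I=\tfrac12\kappa\varepsilon(\nabla^2\ell+o(1)).$$
Since $4\kappa_2>\kappa_1^2$, we obtain $\mu_2=O(\varepsilon)$. Moreover, both $\mathrm{tr}\,\mu_2$ and $(\mu_2)_{22}-(\mu_2)_{11}$ are at least $c\varepsilon$. Hence $\zeta=(\mu_2)_{22}/2$ is positive and of exact order $\varepsilon$.

As $t^2=o(\varepsilon)$, all moments of $v-v^0$ of degree at most two are $O(\varepsilon)$. They determine $v-v^0$, so $v-v^0=O(\varepsilon)$. Expanding the quadratic $A(1,w)$ at $w=1$ gives $A(1,w)=\zeta(1-w)^2+O(t^2)$. Therefore, uniformly for $|z|=1$ and $|w|\le1$,
$$A(z,w)=(1-z)^2(1-w/z)+\zeta(1-w)^2+O(t^2+\varepsilon|1-z|).$$
Take $z_0=e^{\mathrm i\vartheta}$ with $\vartheta^2=\zeta/2$. Then $A(z_0,w)/\zeta\to(1-w)(\tfrac12-w)$. For small $t$ there is thus a root $w_0$ near $1/2$, and $A_0(z_0)\ne0$. Lemma S1 applies. ∎

### S2.3 Proof of the classification

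*Proof of Theorem 2(a).* By scaling, assume $\sigma^2=\phi=1$. We build a periodic design in which each period amplifies its input.

*Step 1: the sites.* A block consists of the sites below, in this order, with $y_1$ omitted when $\nu>1/2$. Successive blocks are translates by $(8,0)$. Write $y_7^-=(-4,0)$ and $y_8^-=(-4,6)$ for the last two sites of the preceding block. The design starts with these two sites.

| Site | Position | Parents | Their distances | Distance to next nearest earlier site |
|---|---|---|---|---|
| $y_1$ | $(-2,0)$ | $y_7^-$ | $2$ | $\ge6$ |
| $y_2$ | $(0,1)$ | $y_1,\ y_7^-$ | $\sqrt5,\ \sqrt{17}$ | $\sqrt{41}$ |
| $y_3$ | $(0,6)$ | $y_8^-$ | $4$ | $5$ |
| $y_4$ | $(0,4)$ | $y_3$ | $2$ | $3$ |
| $y_5$ | $(0,3)$ | $y_4$ | $1$ | $2$ |
| $y_6$ | $(0,0)$ | $y_2,\ y_1,\ y_5$ | $1,\ 2,\ 3$ | $4$ |
| $y_7$ | $(4,0)$ | $y_6$ | $4$ | $\sqrt{17}$ |
| $y_8$ | $(4,6)$ | $y_3$ | $4$ | $\sqrt{20}$ |

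Multiply all positions by $t$. Assign the value $1$ to $y_7^-$ and $0$ to $y_8^-$. Give each later site the value obtained by kriging from its parents without a nugget. Let $\lambda(t)$ be the resulting value at $y_7$. We claim that $\lim_{t\to0}\lambda(t)>1$.

The sites $y_3,y_4,y_5,y_8$ receive $0$, and the weight on a single parent tends to one. If $\nu>1/2$, put $\beta=2\min(\nu,1)>1$. Then $(1-\rho(tr))/(1-\rho(t))\to r^\beta$, so the weight of $y_2$ at $y_6$ is
$$\frac{\rho(t)-\rho(2t)\rho(3t)}{1-\rho(2t)^2}\to\frac{2^\beta+3^\beta-1}{2\cdot2^\beta}>1 .$$

If $\nu=1/2$, fix a parent $y$. The increments $Z_j=t^{-1/2}(W(ty_j)-W(ty))$ are asymptotically uncorrelated with $W(ty)$. Their limiting covariance is the nonsingular matrix
$$\Gamma_{jl}=|y_j-y|+|y_l-y|-|y_j-y_l|,\qquad y_j,y_l\ne y .$$
Hence the weights at every site converge to limits that sum to one, and the values at $y_1$ and $y_2$ tend to one. To predict at $y_6$, take $y=y_2$. Then $\Gamma_{56}=0$, while $\Gamma_{15},\Gamma_{16}>0$. The limiting weight of $y_5$ is
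$$-\frac{\Gamma_{15}\Gamma_{16}}{\Gamma_{11}\Gamma_{55}-\Gamma_{15}^2}<0,$$
so the other two weights sum to more than one. This proves the claim.

Fix $t$, depending only on $\nu$, with $\lambda=\lambda(t)>1$.

*Step 2: replication.* Replace each site by consecutive coincident copies, each with its own nugget error. Divide $m$ copies as evenly as possible among the parents of $y_6$. The hypothesis on $m$ ensures that each receives at least $m/5$. Give every other site $m$ copies.

By the table, the neighbors of the first copy of a site are copies of its parents, with at least $m/5$ from each. The $j$th copy replaces $j-1$ of those neighbors by the earlier copies of its own site. Put $\eta=\tau/\sqrt m$ and assume $\eta\le1/10$.

**Lemma S3.** *Suppose that $u_i=(Bu)_i$ at all copies of a site, and that $|u|\le1$ on the copies of its parents. Average $u$ over the copies of each parent used by the first copy. Let $u^\star$ be the combination of these averages with the weights of Step 1. Then $|u_i-u^\star|\le C\eta$ at every copy, where $C$ depends only on $\nu$.*

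*Proof.* Number the copies $1,2,\dots$, and let $\bar u_j$ be the mean of $u_1,\dots,u_j$. Consider the kriging predictor of the latent value at the site from the parent copies used by copy $j$. Let $\hat u_j$ be this predictor applied to $u$, and let $\omega_j$ be its error variance.

The predictor is a combination of parent averages. Its weights are bounded, since adding a nonnegative diagonal to the parents' covariance cannot decrease the smallest eigenvalue. Also $\omega_j\ge c$, because the site is distinct from its parents. Gaussian updating gives $u_1=\hat u_1$ and
$$u_j=\bar u_{j-1}+\frac{\tau^2}{\tau^2+(j-1)\omega_j}(\hat u_j-\bar u_{j-1}).$$
Thus $u_j$ is a convex combination of $\hat u_1,\dots,\hat u_j$, and $|u_j|\le C$.

Let $J=\lceil\eta m\rceil$. For $j\le J$, fewer than $\eta m$ parent copies have been dropped. So each average has changed by $O(\eta)$, and its noise variance is at most $10\eta^2$. Hence $\hat u_j$, and with it $u_j$, is within $C\eta$ of $u^\star$.

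For $j>J$ we have $|u_j-\bar u_{j-1}|\le C\tau^2/(j-1)\le C\eta$. Moreover,
$$\sum_{j>J}|\bar u_j-\bar u_{j-1}|\le\sum_{j>J}\frac{C\tau^2}{j(j-1)}\le\frac{C\tau^2}{J}\le C\eta .$$
The lemma follows. ∎

*Step 3: the transfer matrix.* Prescribe $x\in\mathbb R^m$ on the copies of $y_7^-$ and zero on those of $y_8^-$, and solve $u_i=(Bu)_i$ through one block. The result is zero on $y_8$, and equals $Tx$ on $y_7$ for an $m\times m$ matrix $T$.

Write $T=\mathbf 1\xi^\top+\Delta$, where $\xi^\top$ is the first row of $T$. Applying Lemma S3 to $y_1,y_2,y_6,y_7$ in turn gives
$$\|\xi\|_1\le C,\qquad\|\Delta\|_{\infty\to\infty}\le C\eta,\qquad|\xi^\top\mathbf 1-\lambda|\le C\eta .$$
If $\eta^2\le c_\nu$ for a sufficiently small $c_\nu$, it follows that
$$\det(I-T)=\det(I-\Delta)\big(1-\xi^\top(I-\Delta)^{-1}\mathbf 1\big)<0.\tag{S4}$$

*Step 4: separation.* Move the $i$th point of every block to the right by $i\varepsilon$, and move the initial $2m$ points like their translates. For small $\varepsilon>0$, the design is separated and has increasing first coordinates. The neighbor sets are unchanged, because later copies of a parent are now the nearer ones, as the tie rule prescribed. Since $\tau^2>0$, the matrix $T$ is continuous at $\varepsilon=0$, and (S4) persists.

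By (S4), $T$ has a real eigenvalue $\lambda_*>1$. Put a corresponding eigenvector on the first $m$ points and zero on the next $m$, and continue by $u_i=(Bu)_i$. Then $\|(I-B)u\|$ does not depend on $n\ge2m$. The values on $y_7$ are multiplied by $\lambda_*$ every $6m$ points. Now (S1) completes the proof. ∎

*Proof of Theorem 2(b).* In the first three cases we show that $\sum_j|B_{ij}|\le q$ for some $q<1$ depending only on $(h,\theta)$. Put $\rho_h=\rho(\phi h)<1$.

With one neighbor, the weight lies in $[0,\rho_h]$. If $\tau^2\ge m\sigma^2$, then
$$\sum_j|B_{ij}|\le\sqrt m\,\tau^{-2}\|\Sigma_{N(i),i}\|\le\rho_h .$$
For two neighbors and $\nu=1/2$, let $r_1,r_2$ be their correlations with the target and $r_{12}$ their mutual correlation. By the triangle inequality, each of these three numbers is at least the product of the other two. So both weights are nonnegative, and their sum is
$$\frac{r_1+r_2}{1+r_{12}}\le1-\tfrac12(1-r_1)(1-r_2)\le1-\tfrac12(1-\rho_h)^2 .$$

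By Proposition 1, there is a small $\alpha'>0$ with $\sum_j|B_{ij}|e^{\alpha'd_{ij}}\le q'<1$ for all $i$. This weighted row norm is submultiplicative. Hence $|(I-B)^{-1}_{ij}|\le e^{-\alpha'd_{ij}}/(1-q')$, and stability follows from (1).

For the last assertion, let $B^\circ$ be the weight matrix that uses all predecessors, so that $\|(I-B^\circ)^{-1}\|\le C$. Let $N'$ be the set of predecessors of $i$ outside $N=N(i)$. They lie at distance at least $h(\sqrt m-1)/2$ from $s_i$, and
$$B_{i,N}-B^\circ_{i,N}=B^\circ_{i,N'}\Sigma_{N',N}\Sigma_{N,N}^{-1}.$$
By Proposition 1, $|B_{ij}-B^\circ_{ij}|\le C\min(e^{-c\sqrt m},e^{-\alpha d_{ij}})$. So $\|B-B^\circ\|\to0$ uniformly as $m\to\infty$, which gives stability for large $m$. ∎

### S2.4 Proof of inconsistency

*Proof of Theorem 3.* Dilate the design of Theorem 2(a) by a factor $s\ge1$. The neighbor sets do not change. The transfer matrix $T(s)$ is continuous, and it tends to zero as $s\to\infty$ because all correlations do. By (S4), $\det(I-T(s))=0$ for some $s$. Use this dilated design.

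Construct $u$ as in Step 4, now from an eigenvector with eigenvalue one. All blocks carry the same values, and the first $2m$ values recur in every block. Set $X_i=u_i$. The covariate takes finitely many values, each with positive limiting frequency. For large $n$, every function $f$ therefore satisfies $\max_i|f(X_i)|\le C_1\|f\|_n$.

The vector $(I-B)u$ is supported on the first $2m$ coordinates. Hence so is $q=Qu$. Its entries are not all zero and do not depend on $n$.

By universal approximation (Hornik et al., 1989), finitely many sigmoid units span all functions on the finite range of the covariate. For large $n$, the class $\mathcal F_n$ thus realizes every function on this range that is within uniform distance $2$ of $f_0$.

Suppose that $\|\hat f_n-f_0\|_n\le\delta\le1/C_1$. Then the vector $\hat f_n+xu$ is realized in $\mathcal F_n$ for all small $|x|$. Differentiating the loss at $x=0$ gives $q^\top(Y-\hat f_n)=0$, so
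$$|q^\top\epsilon|=|q^\top(\hat f_n-f_0)|\le C_1\|q\|_1\delta .$$
The variable $q^\top\epsilon$ has a fixed nondegenerate normal law, so this event has probability at most $C\delta$. For $\delta>1/C_1$ the bound is trivial once $C\ge C_1$. ∎

For the remark after Theorem 3, take the growing vector $u$ of Step 4 and the single regressor $u/\max_{i\le n}|u_i|$. The error of the linear GLS fit in $\|\cdot\|_n$ is $\|u\|_n|u^\top Q\epsilon|/u^\top Qu$. Here $\|u\|_n\ge e^{cn}$, and the remaining factor does not depend on $n$.

### S2.5 Proofs for random ordering

Keep the labels of the locations fixed, and generate the ordering from independent uniform arrival times.

*Proof of Theorem 4.* Let $\Lambda\ge2$ be a constant bounding $\sup_i\sum_jKe^{-\alpha d_{ij}}$, so that $\|B\|\le\Lambda$. An entry of $B^k$ is a sum over paths of $k$ steps along which the arrival times decrease. A given path has this property with probability at most $1/k!$. By Proposition 1,
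$$\mathbb E\|B^k\|\le\mathbb E\sum_{i,j}|(B^k)_{ij}|\le n\Lambda^k/k! .$$
For $k_0=\lceil2\log n/\log\log n\rceil$, the sum of these bounds over $k>k_0$ is $n^{-1+o(1)}$. With probability tending to one, therefore, $\|(I-B)^{-1}\|\le2\Lambda^{k_0}+1$. The first claim follows from (1).

For the second claim, let $L=\lfloor\log n/(12m\log\log n)\rfloor$. Divide the design into disjoint stretches of $L+2$ blocks. The points of a stretch arrive in their coordinate order with probability $1/(6m(L+2))!=n^{-1/2+o(1)}$. These $n^{1-o(1)}$ events are independent, so one of them occurs with probability tending to one.

In such a stretch, the middle $L$ blocks have the same neighbor sets as under coordinate ordering. Indeed, those neighbors lie within distance $5t$, while points outside the stretch are farther than $9t$.

Consider the submatrix of $(I-B)^{-1}$ whose rows are the copies of $y_7$ in the last middle block, and whose columns are the copies of $y_7$ in the first. Forward substitution shows that it equals $T^{L-1}G$, for a fixed unit lower triangular matrix $G$. Hence $\|(I-B)^{-1}\|\ge c\lambda_*^L$, and (1) gives the claim. ∎

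**Lemma S4.** *There is $c>0$, depending only on $(h,\theta)$, such that for every fixed nonzero $e\in\mathbb R^n$,*
$$P\big(e^\top Qe<c\|e\|^2\big)\le\exp\big(-c\|e\|^2/\|e\|_\infty^2\big).$$

*Proof.* Fix $R\ge h$, and let the integer $\chi\le CR^2$ bound the number of locations in any disc of radius $2R$. Color the locations greedily with $\chi$ colors, so that points of the same color are more than $2R$ apart. Some color class carries at least $\|e\|^2/\chi$ of the squared norm.

Let $S$ be the set of points in this class that arrive before all other locations within distance $R$. The membership events are independent, and each has probability at least $1/\chi$. By the Chernoff bound,
$$\sum_{i\in S}e_i^2\ge\frac{\|e\|^2}{2\chi^2}$$
except with probability at most $\exp(-\|e\|^2/(8\chi^2\|e\|_\infty^2))$.

All neighbors of a point of $S$ are farther than $R$ from it. By Proposition 1, the rows of $B$ indexed by $S$ form a matrix of norm at most $Ce^{-\alpha R/2}$. Thus
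$$\|(I-B)e\|\ge\Big(\frac1{\sqrt2\chi}-Ce^{-\alpha R/2}\Big)\|e\|.$$
The factor in parentheses is positive for a large fixed $R$. Since $F_{ii}\le\Psi_{high}$, the lemma follows. ∎

*Proof of Theorem 5.* Let $g_n\in\mathcal F_n$ attain $\Delta_n$. Universal approximation gives $\Delta_n\to0$.

Single sigmoid units form a bounded VC-subgraph class. Their $\delta$-covering number in $\|\cdot\|_n$ is therefore at most $C\delta^{-C}$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, and Theorem 2.6.7). Covering the outer weights as well, we obtain for $\delta\le1$ a $\delta$-net $\mathcal N\subset\mathcal F_n-g_n$ with
$$\log|\mathcal N|\le H:=Cr_n\log(V_n/\delta).$$

Given the ordering, $e^\top Q\epsilon$ is centered normal with variance at most $Cn\|e\|_n^2$. Also $\|e\|_\infty\le2V_n$ on $\mathcal N$, and $H\to\infty$. By union bounds and Lemma S4, the following hold with probability tending to one:

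1. $\|\epsilon\|_n\le C$, and $|e^\top Q\epsilon|\le C\sqrt{nH}\,\|e\|_n$ for all $e\in\mathcal N$.
2. $e^\top Qe\ge cn\|e\|_n^2$ for all $e\in\mathcal N$ with $\|e\|_n^2\ge CV_n^2H/n$.

Put $\hat e=\hat f_n-g_n$. Minimality of $\hat f_n$ gives $\hat e^\top Q\hat e\le2\hat e^\top Q(\epsilon+f_0-g_n)$. Choose $e\in\mathcal N$ within $\delta$ of $\hat e$. Using item 1 and $\|Q\|\le C$, we obtain
$$n^{-1}e^\top Qe\le C\big[(\sqrt{H/n}+\Delta_n)\|e\|_n+\delta\big].\tag{S5}$$
Together with item 2, this gives
$$\|\hat f_n-f_0\|_n\le C\big(V_n\sqrt{H/n}+\Delta_n+\sqrt\delta\big).$$
For $\delta=1/V_n$, the right side tends to zero by Assumption 2. This proves consistency.

For the rate, take $\delta=1/n$, so that $H\le Cr_n\log n$. By Theorem 4, the left side of (S5) is at least $n^{-C/\log\log n}\|e\|_n^2$ with probability tending to one. Solving the resulting quadratic inequality for $\|e\|_n$ gives the stated bound. ∎
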